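# A Short Proof of the Regret Bound for Federated High-Dimensional Online Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $O(\log M[\log T+\log d]^2)$ regret bound for the `Fedego Lasso` algorithm of Wang, Li and Lin. Earlier analyses find an i.i.d. subsample inside each adaptively collected dataset and then show that it is large. Our proof does neither. One deviation inequality, valid at a random sample size, handles both Lasso estimates, and the only concentration result we quote is Bernstein's inequality. The printed assumptions need two repairs: a sign is reversed, and a condition that the original proof uses for every arm is stated only for optimal arms. We show that the theorem is false if either repair is omitted. With both, we prove the full rate with explicit constants.

## 1 Introduction

In a federated bandit, $M$ clients face the same $K$ arms for $T$ steps and cooperate without sharing raw data. For sparse linear rewards in dimension $d$, Wang, Li & Lin (2023), henceforth WLL, proposed `Fedego Lasso`. Their main result, Theorem 3.6, bounds its total regret by $O(\log M[\log T+\log d]^2)$. Our numbering of their results, and our comments on their text, refer to the anonymous review version.

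The difficulty is that a client's decisions determine both the content and the size of its datasets. The established remedy, due to Bastani & Bayati (2020), is to isolate an i.i.d. subsample and control its share of the data. We use only the following property, which we call *covering*: during a fixed set of steps, the arm is pulled whenever the context lies in a fixed region. Table 1 shows what this saves.

**Table 1:** Ingredients of the Lasso analysis. Lemma numbers are those of WLL.

| Task | Subsample approach | This work |
|---|---|---|
| Find an i.i.d. subsample of random size | Required by Lemma E.1 | Not needed |
| Bound its size from below | Two arguments (A.1, C.1) | Not needed |
| Control the Gram matrix | On the subsample, then rescaled (A.2, C.2, E.1) | One sum over a fixed set of steps |
| Control the noise | Uses a bound on the sample size (A.3, C.3) | One exponential moment |

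**Major Contributions.** (i) **One deviation inequality.** Lemma 3.1 is proved from scratch and applies to both the teamwork and the private estimates. (ii) **Regret bound.** Theorem 3.3 is an explicit bound, and Corollary 3.4 derives WLL's rate from their tuning formulas. (iii) **Necessary repairs.** Section 4 shows that the printed assumptions, read literally, allow polynomial and even linear regret.

### 1.1 Related works

**Federated bandits.** Huang et al. (2021) study federated linear contextual bandits in low dimension. Barghi et al. (2023) give a cooperative sparse algorithm with regret of order $\sqrt T$. The teamwork-selfish schedule comes from the batch model of Wang & Cheng (2020).

**Lasso bandits.** Forced sampling followed by a two-step decision is due to Goldenshluger & Zeevi (2013), and Bastani & Bayati (2020) extended it to the Lasso. Their subsample argument is the simplest earlier analysis of this type of algorithm that we know. It is reused by Wang & Cheng (2020), Fan et al. (2023) and WLL. Lee et al. (2025) use induction over time for a different algorithm, in a model where all arms share one parameter. Wang et al. (2018) and Liu & Song (2025) obtain better rates by changing the estimator.

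**Comparison with Bastani & Bayati (2020).** We keep their screening argument, their use of the margin condition, and their idea that successful screening supplies data for later steps. The cone inequality and the entrywise perturbation of a Gram matrix are standard (Bühlmann & van de Geer, 2011). Bounding an adaptive Gram matrix below by a sum with indicator weights is also familiar (Goldenshluger & Zeevi, 2013; Bastani et al., 2021). So are exponential supermartingales for sums with random normalization (de la Peña, 1999).

Our change is to put the covering event inside the exponential moment, so that the sample size never has to be estimated. We also keep the sample size in the error bound. Since the sizes add up to at most $t$ over all arms, the sum over pairs of arms then costs a factor $K$ rather than $K^2$.

### 1.2 Notations and basic problem formulation

**The model.** Let $K,d,T\ge2$. At step $t$, client $m$ sees a context $x_t^{(m)}\in\mathcal X\subseteq\mathbb R^d$, pulls an arm $k=\pi_t^{(m)}$, and receives $y_t^{(m)}=\langle x_t^{(m)},\beta_k\rangle+\epsilon_t^{(m)}$. We omit $m$ when the client is fixed.

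Let $\mathcal F_t$ contain everything the client has seen through step $t$, including broadcasts. The context $x_t$ is independent of $\mathcal F_{t-1}$ and has the law of a vector $X$, which may depend on the client. For some $\sigma>0$ and all real $\theta$,
$$\mathbb E[e^{\theta\epsilon_t}\mid\mathcal F_{t-1},x_t]\le e^{\theta^2\sigma^2/2}.$$

As in the model that WLL inherit from Bastani & Bayati (2020), we have $\|\beta_k\|_0\le s_0$, $\|\beta_k\|_1\le b$ and $\|x\|_\infty\le x_{\max}$ on $\mathcal X$. We choose units in which $x_{\max}=1$. Rescaling the parameters and penalties accordingly changes no decision.

**Regret.** Put $r_t=\max_k\langle x_t,\beta_k-\beta_{\pi_t}\rangle\in[0,2b]$ and $\mathrm{Regret}(T)=\sum_{m\le M}\sum_{t\le T}\mathbb E\,r_t^{(m)}$.

**Definition 1.1.** (Lasso) For a set $D$ of steps of one client, let
$$\hat\beta(D,\lambda)\in\arg\min_\beta\Big\{\frac1{|D|}\sum_{s\in D}(y_s-\langle x_s,\beta\rangle)^2+\lambda\|\beta\|_1\Big\},\qquad\hat\beta(\emptyset,\lambda)=0.$$
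All ties are broken by a fixed measurable rule.

## 2 Statistical regularity conditions

The following conditions hold for every client. We write $p=Mp_*$, where $p_*$ is WLL's sampling constant.

**Assumption 2.1.** (Margin) For $k\ne l$ and $u\ge0$, we have $\mathbb P(0<|\langle X,\beta_k-\beta_l\rangle|\le u)\le C_0u$.

**Assumption 2.2.** (Arm optimality) There are $h>0$ and a partition $[K]=\mathbb A_{opt}\cup\mathbb A_{sub}$ with two properties.

(a) If $k\in\mathbb A_{sub}$, then $\langle x,\beta_k\rangle<\max_l\langle x,\beta_l\rangle-h$ for all $x\in\mathcal X$.

(b) If $k\in\mathbb A_{opt}$, then $\mathbb P(X\in U_k)\ge p>0$, where
$$U_k=\{x\in\mathcal X:\langle x,\beta_k\rangle>\max_{l\ne k}\langle x,\beta_l\rangle+h\}.$$

For $k\in\mathbb A_{sub}$, let $U_k$ be any one set of probability at least $p$, such as $\mathcal X$.

**Assumption 2.3.** (Compatibility) There is $\phi_0>0$ such that for each arm $k$, with $S=\operatorname{supp}\beta_k$ and $\Sigma_k=\mathbb E[XX^\top\mid X\in U_k]$, we have $\phi_0^2\|v_S\|_1^2\le|S|\,v^\top\Sigma_kv$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

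Put $\mu=\phi_0^2/(16s_0)$. On this cone $\|v\|_1\le4\|v_S\|_1$, so
$$v^\top\Sigma_kv\ge\mu\|v\|_1^2\qquad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.\tag{1}$$
Assumption 2.2 forces some $\beta_k$ to be nonzero. Testing (1) on a coordinate vector in its support gives $\mu\le1$.

**Remark 2.4.** (**The two repairs.**) WLL print $-h$ in the definition of $U_k$. Their prose says that arm $k$ is strictly optimal on $U_k$, and the papers they cite for the condition have $+h$.

WLL also state compatibility only for optimal arms. However, their Lemma 3.1 concerns every arm, and its proof uses both compatibility and the mass bound for that arm. Assumption 2.3 makes this explicit, and it adds nothing when $\mathbb A_{sub}=\emptyset$. Wang et al. (2018, A.4) likewise state their condition for all arms.

## 3 `Fedego Lasso` and its analysis

### 3.1 Teamwork-Selfish bandit sampling

For $n\ge1$, the $n$th teamwork and selfish stages are the integer intervals
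$$\mathbb T_n=\big((2^n-1)Kq,\ 2^nKq\big],\qquad\mathbb S_n=\big(2^nKq,\ (2^{n+1}-1)Kq\big].$$

**A. Exploration and federation.** During $\mathbb T_n$, each client cycles through the arms and pulls each one $q$ times. It then fits a Lasso with penalty $\lambda_1$ to its $nq$ teamwork samples of arm $k$. The server broadcasts the average $\hat\beta^\sharp_{k,n}$ of these $M$ estimates.

**B. Screening.** At $t\in\mathbb S_n$, the client keeps as candidates the arms $k$ with
$$\langle x_t,\hat\beta^\sharp_{k,n}\rangle\ge\max_l\langle x_t,\hat\beta^\sharp_{l,n}\rangle-h/2.$$

**C. Commitment.** Let $D_{k,t}=\{s<t:\pi_s=k\}$, and let $\hat\beta^\flat_{k,t}=\hat\beta(D_{k,t},\lambda_{2,t})$ be the private estimate. The client pulls a candidate that maximizes $\langle x_t,\hat\beta^\flat_{k,t}\rangle$.

The first $Kq$ steps follow B and C with federated estimates equal to zero. We allow any tuning of the form
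$$\lambda_1=\frac{\mu ph}4,\qquad\lambda_{2,t}=\gamma\sqrt{\frac{\log(dMt)}{pt}}\quad\text{with }\gamma\ge\sqrt{512}\,\sigma,\tag{2}$$
$$q\ge\max\Big\{\frac{40}{p\mu^2},\ \frac{32\sigma^2}{\lambda_1^2}\Big\}\log(24Md^2).\tag{3}$$

### 3.2 One deviation inequality for both modes

Fix a client, an arm $k$ and a deterministic set $W\subseteq[t]$ of size $w\ge1$. Let $D\subseteq[t]$ be a random set of steps at which arm $k$ is pulled, such that $\{s\in D\}$ is determined by $\mathcal F_{s-1}$ and $x_s$. We say that $D$ **covers** $W$ if it contains every $s\in W$ with $x_s\in U_k$.

**Lemma 3.1.** *(Deviation inequality) For every $\lambda>0$,*
$$\mathbb P\Big(D\text{ covers }W,\ \ \|\hat\beta(D,\lambda)-\beta_k\|_1>\frac{\lambda|D|}{\mu pw}\Big)\le2d\,e^{-pw\lambda^2/(64\sigma^2)}+4d^2e^{-pw\mu^2/40}.$$
*If $D=W$ always, the first term can be replaced by $2d\,e^{-w\lambda^2/(32\sigma^2)}$.*

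*Proof.* See Section A. We never condition on covering, so that event may depend on the data in any way.

Teamwork datasets cover by design. The next lemma shows that screening makes the private datasets cover too. Define
$$E_n=\big\{\|\hat\beta^\sharp_{k,n}-\beta_k\|_1\le h/4\text{ for all }k\in[K]\big\}.$$

**Lemma 3.2.** *(Federated screening) Under (2) and (3), $\mathbb P(E_n^c)\le K4^{-n}$. On $E_n$, for every client and every $t\in\mathbb S_n$:*

*(a) the candidates include every best arm for $x_t$ and lie in $\mathbb A_{opt}$;*

*(b) if $k\in\mathbb A_{opt}$ and $x_t\in U_k$, then arm $k$ is pulled.*

*Proof.* See Section B.

### 3.3 Regret guarantee

**Theorem 3.3.** *Under Assumptions 2.1–2.3 and the tuning (2)–(3),*
$$\mathrm{Regret}(T)\le4bMKq\,(2K+\log T)+\frac{64C_0MK\gamma^2}{\mu^2p^3}\log(dMT)\log T.$$

*Proof.* See Section C.

WLL use the same $\lambda_1$ as in (2). Their other two formulas are
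$$\lambda_{2,t}=\frac{\phi_0^2}{32s_0}\sqrt{\frac{M\log(dMt)}{C_1p_*t}},\qquad q_{\rm teamwork}=\max\Big\{\frac{20}{p},\frac{4C_2^2}{p},\frac{512\log d}{C_1p^2h^2}\Big\}(4+\log M).\tag{4}$$
They leave the constants $C_1$ and $C_2$ undefined, so we supply admissible values.

**Corollary 3.4.** *(WLL, Theorem 3.6) Suppose Assumptions 2.1–2.3 hold and $M\ge2$. Fix any $C_2$ and any $0<C_1\le\mu^2/(512\sigma^2+h^2)$. With the tuning (4) and $q=\lceil q_{\rm teamwork}\rceil$,*
$$\mathrm{Regret}(T)=O\big(\log M\log d\log T+\log(dMT)\log T\big)=O\big(\log M[\log T+\log d]^2\big).$$
*The implied constants depend only on $K,b,h,p_*,C_0,C_1,C_2$.*

*Proof.* See Section D.

Every term of Theorem 3.3 that grows with $T$ is linear in $K$, and the largest admissible $C_1$ is proportional to $s_0^{-2}$. This gives the factor $Ks_0^2$ in WLL's Table 1.

**Remark 3.5.** (**Other constants.**) One could instead take $C_1=\mu^2/(2\sigma^2)$ from Bastani & Bayati (2020). By the computation in Section D, condition (3) then holds if the noise bound $\sigma$ is chosen to be at least $h/3$, and (2) holds for $M\ge32$. Condition (2) holds for all $M\ge2$ if the prefactor in (4) is $\phi_0^2/(2s_0)$. That is the prefactor in Wang & Cheng (2020), and the one that WLL's Lemmas C.3 and E.1 produce.

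**Remark 3.6.** (**Dependence on $M$.**) As in WLL, the constants depend on $p_*=p/M$, and the assumptions force $M\le1/p_*$. The corollary does not give regret logarithmic in $M$ for a fixed context law. That would be false, since each teamwork stage costs at least $M(K-1)qph$.

## 4 Counterexamples to the printed assumptions

Both examples have $K=d=2$ and $h=p=1$. They work for any fixed $M$ and $q$ and any penalties $\lambda_{2,t}>0$.

**A. Compatibility for optimal arms alone allows linear regret.** Let the noise be zero, $\beta_1=(1,0)$ and $\beta_2=(-1,-4)$. Let $X=z=(-1,1)$ with probability $\eta\le1/2$, and $X=(1,0)$ otherwise. Arm 1 is always better by $2$, so $\mathbb A_{opt}=\{1\}$ and $U_1=\mathcal X$ under either sign convention. The margin condition holds with $C_0=1/2$. Compatibility holds for arm 1 with $\phi_0^2=1/2$, which gives $\lambda_1=1/256$.

Suppose a teamwork dataset contains a fraction $f<\lambda_1/8$ of contexts equal to $z$. Its Lasso estimate is
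$$(1-\lambda_1/2,\ 0)\ \text{ for arm 1},\qquad(-1+4f+\lambda_1/2,\ 0)\ \text{ for arm 2}.$$
Indeed, at these points the derivative of the squared loss in the first coordinate is $-\lambda_1$ and $\lambda_1$, respectively. In the second coordinate its absolute value is at most $8f<\lambda_1$. These conditions identify the unique minimizer.

Take $\eta=\lambda_1/(32M)$. By Markov's inequality, after any given teamwork stage all $2M$ datasets have $f<\lambda_1/8$ with probability at least $1/2$. The federated scores at $z$ are then $-1+\lambda_1/2$ for arm 1 and at least $1-\lambda_1$ for arm 2, so screening removes arm 1. Each step of each $\mathbb S_n$ therefore costs every client at least $\eta$ in expectation, and $\mathrm{Regret}(T)=\Omega(T)$.

**B. The sign $-h$ allows polynomial regret.** Let $X=(1,0)$ always, $\beta_1=(\eta/2,0)$ and $\beta_2=(\eta,0)$, where $0<\eta<1$. Arm 1 is noiseless, arm 2 pays independent Bernoulli$(\eta)$ rewards, and ties go to arm 1. With the printed sign, both arms are optimal and $U_1=U_2=\mathcal X$. All assumptions hold with $\phi_0=s_0=1$, $\sigma=1/2$ and $C_0=2/\eta$.

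The tuning does not depend on $\eta$, so we may choose $\eta$ with $(1-\eta)^{Mq}\ge2^{-1/2}$. There are at most $Mq\log_2T$ teamwork pulls of arm 2, and with probability at least $T^{-1/2}$ they all pay zero. On this event, induction shows that every estimate of arm 2 is zero, every score of arm 1 is nonnegative, and every selfish pull goes to arm 1. Hence $\mathrm{Regret}(T)=\Omega(\sqrt T)$.

## 5 Conclusion

The regret bound for `Fedego Lasso` follows from two uses of one inequality. On teamwork data, it shows that screening works. Screening then makes each optimal arm's data cover the previous selfish stage, so the same inequality controls the private estimates.

## A Proof of Lemma 3.1

Let $N=|D|$, $I_s=\mathbb 1\{s\in D\}$ and $J_s=\mathbb 1\{s\in W,\ x_s\in U_k\}$. Put
$$Z=\sum_{s\le t}I_s\epsilon_sx_s,\qquad G=\sum_{s\le t}I_sx_sx_s^\top,\qquad\Gamma=\sum_{s\le t}J_sx_sx_s^\top.$$
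Covering means that $I_s\ge J_s$ for all $s$, and it implies $G\succeq\Gamma$.

**Step 1. Noise.** Fix a coordinate $j$ and a sign. Set $c=\lambda^2/(32\sigma^2)$ and
$$Y_s=\mathbb 1\{I_s\ge J_s\}\exp\Big(\frac{\lambda}{4\sigma^2}I_s\Big(\pm\epsilon_sx_{s,j}-\frac\lambda4\Big)\Big).$$
The sub-Gaussian bound gives
$$\mathbb E[Y_s\mid\mathcal F_{s-1},x_s]\le\mathbb 1\{I_s\ge J_s\}\,e^{-cI_s}\le e^{-cJ_s}.\tag{5}$$
Averaging over $x_s$ shows that $\mathbb E[Y_s\mid\mathcal F_{s-1}]$ is at most $1$ for $s\notin W$, and at most $1-p(1-e^{-c})\le e^{-p\min(c,1)/2}$ for $s\in W$.

If $D$ covers $W$ and $\pm Z_j\ge\lambda N/4$, then $\prod_sY_s\ge1$. Markov's inequality and a union bound over coordinates and signs give
$$\mathbb P\big(D\text{ covers }W,\ \|Z\|_\infty\ge\lambda N/4\big)\le2d\,e^{-pwc/2}+2d\,e^{-pw/2}.\tag{6}$$
If $D=W$ always, the first inequality in (5) gives the bound $2d\,e^{-cw}$ instead.

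**Step 2. Design.** Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that independent centered variables $\xi_i$ with $|\xi_i|\le2$ and total variance at most $V$ satisfy
$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2V+4u/3}\Big).$$

Let $P=\mathbb P(X\in U_k)\ge p$, so that $\mathbb E\Gamma=wP\Sigma_k$. Each entry of $\Gamma$ is a sum of $w$ i.i.d. variables in $[-1,1]$, each with variance at most $P$. Take $V=wP$ and $u=\mu wP/4$, and recall that $\mu\le1$. Outside an event of probability at most $2d^2e^{-pw\mu^2/40}$, every entry of $\Gamma$ is within $u$ of its mean. Then (1) gives
$$v^\top\Gamma v\ge(\mu wP-u)\|v\|_1^2\ge\tfrac34\mu pw\|v\|_1^2\qquad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.\tag{7}$$

**Step 3. Optimality.** Suppose that $D$ covers $W$, that $\|Z\|_\infty<\lambda N/4$, and that (7) holds. The strict inequality forces $N>0$.

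Write $v=\hat\beta(D,\lambda)-\beta_k$. The first-order condition is $Gv=Z-\frac{\lambda N}2g$, where $g$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta(D,\lambda)$. We have $\|g\|_\infty\le1$, and $g_jv_j=|v_j|$ for $j\notin S$. Therefore
$$0\le v^\top\Gamma v\le v^\top Gv\le\frac{\lambda N}4\|v\|_1+\frac{\lambda N}2\big(\|v_S\|_1-\|v_{S^c}\|_1\big)=\frac{\lambda N}4\big(3\|v_S\|_1-\|v_{S^c}\|_1\big).$$
So $v$ lies in the cone, and (7) yields $\frac34\mu pw\|v\|_1^2\le\frac34\lambda N\|v\|_1$. That is, $\|v\|_1\le\lambda N/(\mu pw)$.

Finally, add the probabilities from Steps 1 and 2, using $2d\,e^{-pw/2}\le2d^2e^{-pw\mu^2/40}$. □

## B Proof of Lemma 3.2

For each client and arm, apply Lemma 3.1 with $D=W$ equal to the $nq$ teamwork steps of that arm in $\mathbb T_1,\dots,\mathbb T_n$. By (3), the error exceeds $\lambda_1/(\mu p)=h/4$ with probability at most
$$6d^2(24Md^2)^{-n}\le4^{-n}/M.\tag{8}$$
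An average of vectors within $h/4$ of $\beta_k$ is itself within $h/4$ of $\beta_k$. A union bound over clients and arms therefore gives $\mathbb P(E_n^c)\le K4^{-n}$.

On $E_n$, every federated score is within $h/4$ of the true mean reward. Hence every best arm passes the screen, and every candidate has mean reward within $h$ of the best. By Assumption 2.2, this excludes all arms in $\mathbb A_{sub}$. If $x_t\in U_k$ with $k\in\mathbb A_{opt}$, it excludes every arm except $k$. □

If client $m$ has its own gap $h^{(m)}$ and screens with it, the same proof applies with $h=\min_mh^{(m)}$ in the tuning.

## C Proof of Theorem 3.3

Fix a client and a step $t\in\mathbb S_n$ with $n\ge2$.

**Step 1. Private estimates.** Take $W=\mathbb S_{n-1}$. Its size is
$$w=(2^{n-1}-1)Kq\ge2^{n-2}Kq\ge\max\{t/8,\ nq\}.$$
The numbers $\delta_k=\lambda_{2,t}|D_{k,t}|/(\mu pw)$ are $\mathcal F_{t-1}$-measurable. Since $\sum_k|D_{k,t}|<t$,
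$$\sum_k\delta_k\le\Delta_t:=\frac{8\lambda_{2,t}}{\mu p}.$$

Let $H_t$ be the event that $E_n$ holds and $\|\hat\beta^\flat_{k,t}-\beta_k\|_1\le\delta_k$ for all $k\in\mathbb A_{opt}$. On $E_{n-1}$, Lemma 3.2(b) says that $D_{k,t}$ covers $W$ for each such $k$.

Apply Lemma 3.1 with $\lambda=\lambda_{2,t}$. Its first term is at most $2/t$, by (2) and $w\ge t/8$. Its second term is at most $4^{-n}$, by (3), (8) and $w\ge nq$. Thus
$$\mathbb P(H_t^c)\le\mathbb P(E_n^c)+\mathbb P(E_{n-1}^c)+K\Big(\frac2t+4^{-n}\Big)\le6K4^{-n}+\frac{2K}t.$$

**Step 2. Instantaneous regret.** On $H_t$, a best arm $k$ and the pulled arm $l$ are both candidates in $\mathbb A_{opt}$. Arm $l$ has at least as large a private score as arm $k$, so $r_t=\langle x_t,\beta_k-\beta_l\rangle\le\delta_k+\delta_l$. Therefore
$$r_t\mathbb 1_{H_t}\le\Delta_t\sum_{k<l}\mathbb 1\big\{0<|\langle x_t,\beta_k-\beta_l\rangle|\le\delta_k+\delta_l\big\}.$$
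Condition on $\mathcal F_{t-1}$ and apply Assumption 2.1 to the right side. Since $\sum_{k<l}(\delta_k+\delta_l)\le K\Delta_t$, we obtain
$$\mathbb E\,r_t\le C_0K\Delta_t^2+2b\Big(6K4^{-n}+\frac{2K}t\Big),\qquad\Delta_t^2=\frac{64\gamma^2\log(dMt)}{\mu^2p^3\,t}.\tag{9}$$

**Step 3. Cumulative regret.** The steps not treated by (9) are the first $Kq$ steps, the stage $\mathbb S_1$, and at most $\log_2T$ complete or partial teamwork stages. There are at most $Kq(2+\log_2T)$ of them, and each costs at most $2b$.

For the remaining steps, sum (9) using $\sum_{n\ge2}|\mathbb S_n|4^{-n}\le Kq/2$ and $\sum_{t=2}^T1/t\le\log T$. The client's regret is at most
$$2b\big[Kq(2+\log_2T)+3K^2q+2K\log T\big]+\frac{64C_0K\gamma^2}{\mu^2p^3}\log(dMT)\log T.$$
Since $K\ge2$ and $q\ge40$, the bracket is at most $2Kq(2K+\log T)$. Summing over the $M$ clients proves the theorem. □

## D Proof of Corollary 3.4

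The penalty in (4) has the form (2) with $\gamma^2=M^2\mu^2/(4C_1)$. This is at least $512\sigma^2$ because $M\ge2$.

For $d\ge2$ we have $\log(24Md^2)\le2(4+\log M)\log d$, so
$$\frac{q}{\log(24Md^2)}\ge\frac{256}{C_1p^2h^2}\ge\max\Big\{\frac{40}{p\mu^2},\ \frac{512\sigma^2}{\mu^2p^2h^2}\Big\}.$$
This is (3), and Theorem 3.3 applies. Substituting $p=Mp_*$ and $q\le2q_{\rm teamwork}$ gives
$$Mq\le2(4+\log M)\max\Big\{\frac{20}{p_*},\frac{4C_2^2}{p_*},\frac{512\log d}{C_1Mp_*^2h^2}\Big\}=O(\log M\log d)$$
and
$$\frac{64C_0MK\gamma^2}{\mu^2p^3}=\frac{16C_0K}{C_1p_*^3}.$$
The two terms of Theorem 3.3 are therefore $O(\log M\log d\log T)$ and $O(\log(dMT)\log T)$. For $M,d,T\ge2$, both are $O(\log M[\log T+\log d]^2)$. □
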